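# Optimal Identification in Stochastic Bandits: The Stopping Statistic Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotically optimal algorithms for best arm identification (BAI) use the reward model twice. The stopping rule uses it to compute a test statistic. The sampling rule uses it to compute allocations, closest alternatives, gradients or posterior samples. This paper shows that the second use is unnecessary.

We construct a deterministic sampling rule that sees no rewards and knows neither the reward model nor the question being asked. Its only feedback is the current value of the stopping statistic. If the statistic is within $\xi(t)$ of the true transportation cost, the rule drives that cost to within $\mathrm{poly}(K,\log t)\,\xi(2t)$ of its maximum, even when the errors are adversarial.

As a consequence, one sampling rule is asymptotically optimal for every single-answer identification problem over a broad class of parametric families, and for BAI with bounded rewards. For statistics with square-root accuracy, the excess over the lower bound is $\tilde O(\sqrt{\log(1/\delta)})$. We prove that, in the worst case, no rule with this feedback has a smaller exponent.

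## 1 Introduction

In fixed-confidence BAI, a learner samples $K$ arms until it can name the best one with error probability at most $\delta$. Write $L\triangleq\log(1/\delta)$. On an instance $\nu$, about $L/\Gamma(\nu)$ samples are necessary, where $\Gamma(\nu)$ is the problem complexity [1]. The stopping rule compares a statistic with a threshold, and the sampling rule must make that statistic grow at rate $\Gamma(\nu)$. We ask how much the sampling rule needs to know in order to do so.

**Optimization versus Balancing.** Track-and-stop [1] computes the optimal allocation of the estimated instance. Later methods replace this computation with closest alternatives [2] or gradients [3, 4]. In exponential families, the method of [2] has a remainder of order $\tilde O(\sqrt L)$. Top-two methods are simpler, but with a fixed coin they are only $\beta$-optimal [5, 6].

Mukherjee and Tajer [7] sought a rule that is efficient, exactly optimal, and applicable beyond exponential families. Their transportation cost balancing (TCB) rule chooses between leader and challenger by comparing two *values* of the empirical cost, at the current allocation and at a look-ahead allocation. Bandyopadhyay, Juneja and Agrawal [8] showed that TCB can be suboptimal. They obtained an optimal top-two rule for exponential families by using the first-order conditions of the lower bound instead. Information-directed selection [9] is also built on those conditions. This leaves the question of whether values of the cost are enough.

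**Model-based versus Blind.** We study a stringent form of that question. A *blind* rule cannot evaluate the cost at a hypothetical allocation. It reads only the number that the stopping rule has already computed, so it can look ahead only by collecting samples. Such a rule can be attached to a new test without a new derivation. It can also be run by someone who is not allowed to see the outcomes.

We know of no earlier optimal rule of this kind. Degenne and Serré [10] attain the optimal first-order rate in every dominated model, using the observations and model-dependent e-variables. Imbens et al. [11] sample so as to increase a test statistic for a global null, with access to the rewards. In bandits with concave rewards [12], the objective is known and vector outcomes are observed. Zeroth-order convex optimization [13, 14] uses only values, but may query any point at any time.

**Contributions.**

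1. We give a blind rule with a pathwise guarantee for every concave, homogeneous and Lipschitz cost (Theorem 1). The cost need not be differentiable. The optimal allocation need not be unique or have full support.
2. This rule turns every valid and sufficiently accurate sequential test into an asymptotically optimal algorithm (Theorem 2).
3. We verify these conditions for general parametric families, including those of [7], and for bounded rewards (Theorem 3).
4. We prove converses that match the upper bounds up to factors polynomial in $K$ and $\log t$ (Theorem 4).

**Methodology: Probe and Return (PaR).** Samples cannot be taken back. Reading the cost at an unrelated allocation multiplies the sample size by a constant, so only $O(\log t)$ such readings fit into $t$ rounds. Each of them may also waste a constant fraction of the budget.

PaR instead maintains an ellipsoid of candidate allocations. It samples according to the center for as long as the statistic grows at a target rate. When growth falls short, it makes short probes and aborts each one as soon as a loss appears. It then cancels the probe by *adding* samples until the earlier proportions are restored. Homogeneity makes all these probes measurements of one convex function. Superadditivity makes the cut inferred from them valid for the whole simplex.

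The geometric step that extracts a cut from comparisons adapts the pyramid construction of Nemirovski and Yudin [13], which was used with noisy values in [14]. The new part is the way these comparisons are obtained along a single increasing path of sample counts, at almost no cost.

## 2 Model and Assumptions

We write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the Euclidean norm, and $\Delta^K$ for the probability simplex, with $K\ge2$. Inequalities between vectors hold coordinatewise.

**Bandit Model.** Let $\mathcal M$ be a class of instances $\nu=[\mathbb P_1,\dots,\mathbb P_K]$. A non-constant map $a^\star$ assigns to each instance its correct answer in a finite set. In BAI, $a^\star(\nu)$ is the arm with the largest mean. Let $\mathsf{alt}(a)\triangleq\{\bar\nu\in\mathcal M:a^\star(\bar\nu)\ne a\}$. For $x\in\mathbb R_+^K$, define the transportation cost and the problem complexity by
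$$\Gamma(\nu,x)\triangleq\inf_{\bar\nu\in\mathsf{alt}(a^\star(\nu))}\sum_i x(i)\,D_{\sf KL}(\mathbb P_i\|\bar{\mathbb P}_i),\qquad \Gamma(\nu)\triangleq\sup_{w\in\Delta^K}\Gamma(\nu,w).$$

**Sequential Decisions.** Let $T_t$ be the vector of sample counts after $t$ rounds. A *statistic* is an adapted real sequence $Z_t$ together with adapted recommendations $\hat a_t$. The learner stops at
$$\tau\triangleq\inf\{t:Z_t\ge L\}$$
and outputs $\hat a_\tau$. A threshold $L+c(t)$ is covered by subtracting $c(t)$ from the statistic.

**Definition 1 (Validity).** A statistic is *valid* if, for all $\nu$, all $\delta$ and all sampling rules, $\mathbb P_\nu(\tau<\infty,\ \hat a_\tau\ne a^\star(\nu))\le\delta$.

For $\delta<1/2$, every algorithm with this error guarantee satisfies [1]
$$\Gamma(\nu)\,\mathbb E_\nu[\tau]\ \ge\ L-\log 2.4. \tag{1}$$

A *tolerance* is a function $\xi$ on $[1,\infty)$ such that $\xi(t)/\sqrt t$ is nondecreasing and at least $1$.

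**Definition 2 (Accuracy).** A statistic is *$\xi$-accurate* at $\nu$ if $\Gamma(\nu,\cdot)$ is Lipschitz and, under every sampling rule run without stopping,
$$N_\xi\triangleq\sup\{t:|Z_t-\Gamma(\nu,T_t)|>\xi(t)\}$$
has a finite mean. Here $\sup\emptyset=0$.

**Definition 3 (Blindness).** A sampling rule is *blind* if it is not given $\mathcal M$ or $a^\star$, and its choice in round $t+1$ depends on the data only through its earlier choices and $Z_1,\dots,Z_t$.

In particular, a blind rule is not told which answer is currently recommended.

## 3 Probe-and-Return Algorithm

The inputs of PaR are $K$ and a tolerance $\xi$. It does not use $\delta$.

**Fractional Counts.** PaR builds a path $x_t\in\mathbb R_+^K$ with $x_0=0$. A *step along* $q\in\Delta^K$ takes one round. It sets $x_{t+1}=x_t+q$, pulls the first arm maximizing $x_{t+1}(i)-T_t(i)$, and reads $Z_{t+1}$. This is the cumulative tracking of [1]. Note that $|x_t|=t$.

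**Epochs.** For $n=4,8,16,\dots$, epoch $n$ runs from time $n$ to time $2n$. Let $d\triangleq K-1$, $b\triangleq1/(2d)$ and $\zeta\triangleq1/(8d^{3/2})$. The parameters of the epoch are as follows.

| Role | Value |
|---|---|
| Noise level | $\varepsilon=\xi(2n)/n$ |
| Target growth rates | $\gamma_j=Z_n/n-4\varepsilon+0.9^j\sqrt n$, for $0\le j\le J=\lceil10\log n\rceil$ |
| Cuts per target | $M=\lceil24d^2\log(2dn)\rceil$ |
| Stages per cut | $S=\lceil256d^3\log(2n)\rceil$ |
| Permitted loss | $B=50d^{3/2}(S+3)\varepsilon$ |
| Bound on the number of returns | $Q=2d(S+1)M(J+1)$ |
| Relative probe length | $\eta=1/(20Q)$ |

**Walks and Returns.** Let $\gamma$ be the current target and $t$ the time at which a walk begins.

- $\mathsf{Walk}(q,\omega,\ell)$ takes up to $\lfloor\omega t\rfloor$ steps along $q$. It stops and *fails* at the first step $a$ with $Z_t+\gamma a-Z_{t+a}>\ell t$. If there is no such step, it *passes*.
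- $\mathsf{Return}$ follows a walk. It moves in equal steps along a straight line to $(t'/t)x_t$, arriving at time $t'=\lceil(1+2\eta)t\rceil$.

**Ellipsoids.** Ellipsoids lie in the affine hull of $\Delta^K$. We write $E=\{p+Au:u\in\mathbb R^d,\ \|u\|\le1\}$, where $A$ maps $\mathbb R^d$ onto the vectors with zero sum. Its rows $A_i$ are nonzero. To *cut $E$ along* a unit vector $s\in\mathbb R^d$ is to replace it with the ellipsoid
$$\Big\{p+Au:\ \|u\|^2+\tfrac1{3d}\big(\langle s,u\rangle+1\big)\big(\langle s,u\rangle-b\big)\le1\Big\}. \tag{2}$$
This is a shallow cut in the sense of [15].

---

**Algorithm 1: Probe-and-Return**

Take four steps along the uniform allocation. Then, in each epoch $n$, do the following, abandoning whatever is in progress at time $2n$.

For $j=0,\dots,J$, set $\gamma=\gamma_j$ and let $E$ be the ball circumscribed about $\Delta^K$. Repeat the following until $E$ has been cut $M$ times.

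1. If $p(i)<b\|A_i\|$ for some $i$, cut $E$ along $-A_i/\|A_i\|$.
2. Otherwise, let $t$ be the current time and run $\mathsf{Walk}\big(p,\ \eta\min_i\frac{x_t(i)}{t\,p(i)},\ B\big)$.
   - If it passes, take one more step along $p$. This completes an *advance*.
   - If it fails at step $a$, run $\mathsf{Return}$ and cut $E$ along $\mathsf{Direction}(a/t)$.

If the targets are exhausted, step along the uniform allocation until the epoch ends.

---

**Algorithm 2: $\mathsf{Direction}(\omega)$**

To *test $u$ at level $\ell$* is to run $\mathsf{Walk}(p+Au,\omega,\ell)$ and then $\mathsf{Return}$. Let $\ell_m\triangleq B+12(S+2-m)\varepsilon$, and let $e_1,\dots,e_d$ be the standard basis.

1. Test the $2d$ points $\pm\frac b2e_k$ at level $\ell_0$. If all pass, output $e_1$. Otherwise let $u_0$ be the first that fails.
2. For $m=0,\dots,S-1$, take an orthonormal basis $f_1,\dots,f_{d-1}$ of $u_m^\perp$. Test the points $(1-\zeta^2)u_m\pm\zeta\|u_m\|f_k$ at level $\ell_{m+1}$. If none fails, output $u_m/\|u_m\|$. Otherwise let $u_{m+1}$ be the first that fails.
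3. Output $e_1$.

---

**Feasibility.** Walks occur only when $p(i)\ge b\|A_i\|$ for all $i$. In that case
$$0\le p+Au\le2p\qquad\text{whenever }\|u\|\le b. \tag{3}$$
Since $\|u_{m+1}\|^2=(1-\zeta^2+\zeta^4)\|u_m\|^2$, all tested points have norm at most $b/2$. Hence every walk is along a point of $\Delta^K$.

A failed walk in Algorithm 1 and the tests that follow it all start from the same proportions $w=x_t/t$, and they satisfy $\omega p\le\eta w$. By (3), each displacement is at most $2\eta x_t$. Therefore $\mathsf{Return}$ never decreases a coordinate.

**Computation.** Each round takes $O(K)$ arithmetic operations, and each epoch takes $\mathrm{poly}(K,\log n)$ more. PaR stores $O(K^2)$ numbers. These counts exclude the statistic, which the stopping rule computes.

## 4 Performance Guarantees

The main theorem involves no probability. Call $F:\mathbb R_+^K\to\mathbb R_+$ an *$H$-cost* if it is concave, positively homogeneous, and $H$-Lipschitz for the $\ell_1$ norm. Every Lipschitz transportation cost is of this kind, since it is an infimum of nonnegative linear functions.

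**Theorem 1 (Growth of the cost).** *There is an absolute constant $C$ with the following property. Let $F$ be an $H$-cost, let $\Gamma=\max_{\Delta^K}F$, and let $t_0\ge\max\{4,4K^2H^2\}$. Suppose that the numbers fed to PaR satisfy*
$$|Z_t-F(T_t)|\le\xi(t)\qquad\text{for all }t\ge t_0. \tag{4}$$
*Then, for all $t\ge1$,*
$$F(T_t)\ \ge\ \Gamma t-CK^{12}\log^5(2t)\,\xi(2t)-2\Gamma\,t_0^{2/3}t^{1/3}.$$

*Proof.* See Appendix A. ∎

PaR knows none of $F$, $H$, $\Gamma$ and $t_0$. The feedback before $t_0$ is arbitrary, and later errors may be chosen adversarially. For example, rounding the feedback to multiples of $\sqrt t$, or delaying it by $\sqrt t$ rounds, adds only $O(\sqrt t)$ to the error in (4).

**Theorem 2 (Achievable sample complexity).** *Suppose that $\xi(t)\log^5t=o(t)$, that $\Gamma(\nu)>0$, and that the statistic is $\xi$-accurate at $\nu$. Then, as $\delta\to0$, PaR satisfies*
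$$\mathbb E_\nu[\tau]\ \le\ \frac{L}{\Gamma(\nu)}+O\Big(\xi\big(4L/\Gamma(\nu)\big)\log^5L\Big).$$
*If the statistic is also valid, then $\mathbb E_\nu[\tau]/L\to1/\Gamma(\nu)$, which matches (1).*

*Proof.* See Appendix B. ∎

Some condition on the model is necessary, because (1) is not always attainable [10]. We next show that standard statistics are valid and accurate in two large settings. In both, $Z_t\triangleq\max_aZ_t^a$ and $\hat a_t$ is a maximizer. We write $X_{i,k}$ for the $k$th reward of arm $i$.

**Parametric Families.** Let $\pi(\cdot\,|\,\theta)$ be positive densities on a common support, continuous in a parameter $\theta$ that ranges over a separable metric space $\Theta$. Let $\Pi$ be a prior on $\Theta$. For $q>2$, call the family *$q$-regular* if for every $\theta$ there are constants $c,m\ge1$ such that the functions $f_\lambda\triangleq\log\frac{\pi(\cdot|\theta)}{\pi(\cdot|\lambda)}$ satisfy the following for all $u\in(0,1]$.

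- **(R1)** The envelope $G\triangleq\sup_\lambda|f_\lambda|$ satisfies $\mathbb E_\theta[G^q]<\infty$.
- **(R2)** $\Theta$ is a union of at most $cu^{-m}$ sets $U$, each with $\mathbb E_\theta[\sup_Uf_\lambda-\inf_Uf_\lambda]\le u$.
- **(R3)** $\Pi\{\lambda:\mathbb E_\theta[f_\lambda]\le u\}\ge u^m/c$.

For any $\mathcal M\subseteq\Theta^K$ and any answer map, we use the mixture likelihood ratio [16, 17]
$$Z_t^a\triangleq\sum_i\log\int\prod_{k\le T_t(i)}\pi(X_{i,k}|\lambda)\,\Pi(d\lambda)-\sup_{\lambda\in\mathsf{alt}(a)}\sum_i\sum_{k\le T_t(i)}\log\pi(X_{i,k}|\lambda_i). \tag{5}$$

**Bounded Rewards.** Consider BAI over all distributions on $[0,1]$ with means in $(0,1)$. For $y\in(0,1)$, let
$$U_i(N,y)\triangleq\sup_{s\in[0,1]}\sum_{k\le N}\log\Big(1-s+s\frac{X_{i,k}}y\Big).$$
Define $V_i(N,y)$ in the same way, with $(1-X_{i,k})/(1-y)$ in place of $X_{i,k}/y$. We use the statistic of [6], with a slightly larger penalty:
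$$Z_t^a\triangleq\min_{j\ne a}\inf_{y\in(0,1)}\big\{U_a(T_t(a),y)+V_j(T_t(j),y)\big\}-\log\big(e^2K(t+1)^2\big). \tag{6}$$

**Theorem 3 (Valid and accurate statistics).** *Let $\xi_\alpha(t)\triangleq t^\alpha\log^2(et)$.*

1. *For a $q$-regular family, statistic (5) is valid, and it is $\xi_\alpha$-accurate at every instance for $\alpha=\max\{1/2,2/q\}$.*
2. *For bounded rewards, statistic (6) is valid, and it is $\xi_{1/2}$-accurate at every instance.*
3. *With the uniform prior, a family is $q$-regular in either of these cases:*
   - *(a) $\Theta$ is a compact convex body in a Euclidean space, and $\log\pi(x|\cdot)$ is $G_0(x)$-Lipschitz with $\mathbb E_\theta[G_0^q]<\infty$ for all $\theta$.*
   - *(b) $\Theta$ is a compact interval, $\log\pi(x|\cdot)$ is concave, and all log-likelihood ratios have finite $q$th moments.*

*Proof.* See Appendix C. ∎

Case (a) includes Cauchy and Laplace location families, Gaussians with unknown variance, and finite Gaussian mixtures, on suitable compact parameter sets and for every $q$. For any identification problem in these families, and for BAI with bounded rewards, PaR with tolerance $\xi_{1/2}$ therefore satisfies
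$$\mathbb E_\nu[\tau]\le\frac L{\Gamma(\nu)}+O\big(\sqrt L\,\log^7L\big) \tag{7}$$
whenever $\Gamma(\nu)>0$.

Case (b) with $q=3$ contains the model of [7] on a parameter interval. There, tolerance $\xi_{2/3}$ gives the exact leading constant with remainder $O(L^{2/3}\log^7L)$.

The tolerance $\max\{\sqrt t,\ t/(12+\log t)^6\}$ eventually exceeds every $\xi_\alpha$ with $\alpha<1$, and it meets the condition of Theorem 2. With this choice, **a single sampling rule, depending only on $K$, is asymptotically optimal in all the settings of Theorem 3.**

**Theorem 4 (Converse).**

1. *Let $\xi(t)=o(t)$. Suppose that a deterministic blind rule achieves $F(T_t)/t\to\Gamma$ whenever $F$ is a cost and (4) holds for some $t_0$. Then, for $F(x)=x(1)$ with exact feedback, $\Gamma t-F(T_t)>\xi(t)/2$ for infinitely many $t$.*
2. *Let $L\ge10K$. For every blind rule, possibly randomized and dependent on $\delta$, there is a BAI model of two Gaussian instances, with the exact absolute log-likelihood ratio as its statistic, in which one instance $\nu$ satisfies*
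$$\Gamma(\nu)\,\mathbb E_\nu[\tau]\ \ge\ L+\frac{\sqrt{KL}}{18}-2.$$
*These instances have $\Gamma(\nu)\in[1,2]$, and (7) holds uniformly over them.*

*Proof.* See Appendix D. ∎

Thus Theorem 1 has the right dependence on $\xi$, and the worst-case cost of blindness is $L^{1/2+o(1)}$ samples. In the models of part 2, a rule that knows the model can run a sequential probability ratio test on the most informative arm, and it pays only a bounded overshoot.

## 5 Conclusions

Optimal sampling for identification reduces to sequential testing. Once a valid statistic tracks the transportation cost, its running value is enough to allocate the samples optimally, with a remainder of the same order as the statistic's own error up to polynomial factors in $K$ and $\log t$.

We have not determined the correct dependence on $K$. The factor $K^{12}$ is not optimized and is far from the converse. With the constants given here, PaR is not intended to compete with model-based rules at moderate confidence levels.

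## Appendix A: Proof of Theorem 1

Define the shortfall $R(x)\triangleq\Gamma|x|-F(x)$. It is convex and homogeneous, and $0\le R(x)\le\Gamma|x|\le H|x|$. Concavity and homogeneity also give superadditivity: $F(x+y)\ge F(x)+F(y)$.

Throughout Lemmas 1–5, fix an epoch $n\ge t_0$. Then $2KH\le\sqrt n\le n\varepsilon$.

**Lemma 1 (Rounding).** *We have $|T_t-x_t|\le2K$ for all $t$. Within the epoch, $|Z_t-F(x_t)|\le2n\varepsilon$, and every target satisfies $H+|\gamma|\le2n\varepsilon$.*

*Proof.* The coordinates of $x_{t+1}-T_t$ sum to $1$, so the pulled arm has a positive coordinate. By induction, $T_t(i)\le x_t(i)+1$ for all $i$. Both vectors sum to $t$, so $|T_t-x_t|\le2K$. Hence $|Z_t-F(x_t)|\le\xi(2n)+2KH\le2n\varepsilon$.

It follows that $-2\varepsilon\le Z_n/n\le H+2\varepsilon$, and so $-6\varepsilon\le\gamma\le H+\sqrt n$. The last claim follows from $H\le n\varepsilon/4$ and $n\ge4$. ∎

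For a walk that starts at time $t$ from proportions $w=x_t/t$, define the true loss
$$h(v)\triangleq F(w)+\gamma|v|-F(w+v),\qquad v\in\mathbb R_+^K.$$
This function is convex and $2n\varepsilon$-Lipschitz, and $h(0)=0$. It depends on the starting point only through $w$. Every level used by PaR satisfies $6\varepsilon<\ell$ and $\ell+6\varepsilon\le2B$.

**Lemma 2 (Walks).** *Consider $\mathsf{Walk}(q,\omega,\ell)$.*

1. *At every step $a$ taken, including the extra step of an advance, $h(aq/t)\le\ell+6\varepsilon$.*
2. *If the walk passes, then $h(\omega q)\le\ell+6\varepsilon$.*
3. *If it fails at step $a$, then $h(\omega q)\ge h(aq/t)>\ell-6\varepsilon$.*

*Proof.* By homogeneity, $t\,h(aq/t)=F(x_t)+\gamma a-F(x_{t+a})$. By Lemma 1, the observed quantity $(Z_t+\gamma a-Z_{t+a})/t$ is within $4\varepsilon$ of $h(aq/t)$.

So $h\le\ell+4\varepsilon$ at the start and after each step that does not fail. A further displacement of length at most $1/t$ changes $h$ by at most $2\varepsilon$. This proves parts 1 and 2.

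At a failure, $h(aq/t)>\ell-4\varepsilon>0$. Since $a/t\le\omega$, convexity and $h(0)=0$ give $h(\omega q)\ge h(aq/t)$. ∎

Let $W\triangleq\{q\in\Delta^K:F(q)\ge\gamma\}$. This set does not depend on the current proportions.

**Lemma 3 (Cuts).** *Every cut retains $E\cap W$ and multiplies the volume of $E$ by at most $e^{-1/(24d)}$.*

*Proof.* **Volume.** Put $c=1/(3d)$. Complete the square in (2). In the coordinates $u$, the new ellipsoid has $d-1$ semi-axes of length $\varrho$ and one of length $\varrho/\sqrt{1+c}$, where
$$\varrho^2=1+cb+\frac{c^2(1-b)^2}{4(1+c)}.$$
Twice the logarithm of the volume ratio is therefore at most
$$d\Big(cb+\frac{c^2}4\Big)-c+\frac{c^2}2\le-\frac c4=-\frac1{12d}.$$

**Retention.** The set (2) contains every point $p+Au'$ with $\|u'\|\le1$ and $\langle s,u'\rangle\le b$. We show that all points of $E\cap W$ have this form. For a cut in line 1 of Algorithm 1, this follows from $p(i)+\langle A_i,u'\rangle\ge0$.

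Now consider a call to $\mathsf{Direction}(\omega)$. All its tests have the same function $h$ as the failed walk that preceded it. Define
$$\phi(u)\triangleq h\big(\omega(p+Au)\big)\qquad\text{on }\{u:p+Au\in\Delta^K\}.$$
The function $\phi$ is convex, and by (3) its domain contains the ball of radius $b$. Lemma 2, applied to the failed walk, gives $|\phi(0)-B|\le6\varepsilon$. For $q\in W$, superadditivity gives $F(w+\omega q)\ge F(w)+\omega\gamma$. Thus
$$\phi(u')\le0\qquad\text{whenever }p+Au'\in W. \tag{8}$$

*Case 1: all tests in line 1 pass.* Then $\phi(\pm\frac b2e_k)-\phi(0)\le12(S+3)\varepsilon$ for every $k$. Any subgradient of $\phi$ at $0$ therefore has norm at most $48d^{3/2}(S+3)\varepsilon$. For $u'$ in the domain with $\|u'\|\le1$,
$$\phi(u')\ge B-6\varepsilon-48d^{3/2}(S+3)\varepsilon>0.$$
By (8), $E\cap W$ is empty, so any cut retains it.

*Case 2: some test in line 1 fails.* By Lemma 2, every constructed point $u_m$ satisfies
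$$\phi(u_m)>\ell_m-6\varepsilon\ge B+18\varepsilon\ge\phi(0)+12\varepsilon. \tag{9}$$

We first show that $u_S$ is never constructed. We have $\|u_m\|\le\frac b2e^{-m\zeta^2/4}$, so $u_S$ would have norm at most $b/(4n)$. By (3), $|Au|\le\|u\|/b$ for all $u$. Since $\omega\le1$, this would give $|\phi(u_S)-\phi(0)|\le\varepsilon/2$, which contradicts (9).

The output is therefore $s=u_m/\|u_m\|$ for some $m<S$. Each point $v$ tested at that stage passed, so
$$\phi(v)\le\ell_{m+1}+6\varepsilon=\ell_m-6\varepsilon<\phi(u_m).$$
Let $g$ be a subgradient of $\phi$ at the interior point $u_m$. Since $\phi(0)<\phi(u_m)$, we have $\langle g,s\rangle>0$. Since $\langle g,v-u_m\rangle<0$ for each tested $v$, we also have $|\langle g,f_k\rangle|\le\zeta\langle g,s\rangle$ for each $k$. So $g$ is a positive multiple of $s+z$ for some $z$ with $\|z\|\le\zeta\sqrt d$.

Let $p+Au'\in E\cap W$. By (8) and (9), $\langle s+z,u'-u_m\rangle<0$. Consequently,
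$$\langle s,u'\rangle\le\|u_m\|+\|z\|\,\|u'-u_m\|\le\frac b2+2\zeta\sqrt d=b.\qquad∎$$

**Lemma 4 (Targets).** *The targets are not exhausted, and every target used satisfies*
$$\Gamma-\gamma\le\sigma\triangleq\frac{R(x_n)}{10n}+6\varepsilon.$$

*Proof.* Suppose that $\gamma\le\Gamma-\varepsilon$, and let $w^\star$ maximize $F$ on $\Delta^K$. On the set $(1-\frac1n)w^\star+\frac1n\Delta^K$ we have $F\ge\Gamma-H/n\ge\gamma$. Hence $\mathrm{vol}(W)\ge n^{-d}\mathrm{vol}(\Delta^K)$.

The circumradius of $\Delta^K$ is $d$ times its inradius, so the initial ball has volume at most $d^d\,\mathrm{vol}(\Delta^K)$. By Lemma 3, after $M$ cuts the ellipsoid would still contain $W$ and would have volume at most $(2n)^{-d}\mathrm{vol}(\Delta^K)$. This is impossible. So a target $\gamma\le\Gamma-\varepsilon$ is never abandoned before the epoch ends.

Since $Z_n/n\le\Gamma+2\varepsilon$ and $0.9^J\sqrt n\le n^{-1/2}\le\varepsilon$, we have $\gamma_J\le\Gamma-\varepsilon$. Let $j$ be the first index with $\gamma_j\le\Gamma-\varepsilon$. Every target used is at least $\gamma_j$. Put
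$$D\triangleq\Gamma-Z_n/n+3\varepsilon\le R(x_n)/n+5\varepsilon,$$
so that $\Gamma-\gamma_j=\varepsilon+D-0.9^j\sqrt n$.

If $j=0$, this is at most $6\varepsilon$, because $R(x_n)/n\le H\le\sqrt n$. If $j>0$, minimality gives $0.9^{j-1}\sqrt n>D$. Then $\Gamma-\gamma_j\le\varepsilon+D/10\le\sigma$. ∎

**Lemma 5 (One epoch).** *For an absolute constant $C_1$ and all $t\in[n,2n]$,*
$$R(x_t)\le\tfrac54R(x_n)+C_1K^{12}\log^5(n)\,\xi(2n).$$

*Proof.* By Lemma 4, the epoch consists of advances and *round trips*, where a round trip is a walk followed by a return. The last operation may be interrupted.

*Number of operations.* A cut uses at most $1+2d+2(d-1)S\le2d(S+1)$ round trips. So at most $Q$ round trips are started.

A completed advance takes more than $\eta\min_ix_t(i)/p(i)$ steps, so it multiplies some coordinate of $x_t$ by at least $1+\eta$. All coordinates are nondecreasing and lie in $[1/K,2n]$. The number of completed advances is therefore at most $P\triangleq2K\log(2Kn)/\eta$.

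*Effect of an operation.* After $a$ steps of a walk or an advance started at time $t$, Lemmas 2 and 4 give
$$R(x_t+aq)-R(x_t)=t\,h(aq/t)+(\Gamma-\gamma)a\le4nB+\sigma a.$$
A round trip started at $x_t=tw$ has destination $t'w$, where
$$R(t'w)=t'R(w)\le(1+2\eta)R(x_t)+H.$$
In particular, the loss incurred during its walk disappears. By convexity, the shortfall during the return is at most the larger of its values at the two ends.

*Total.* The walks and advances take at most $n$ rounds in all. Thus, at every time in the epoch,
$$R(x_t)\le(1+2\eta)^Q\big[R(x_n)+\sigma n+4nB(P+1)+QH\big].$$
Here $(1+2\eta)^Q\le e^{0.1}$ and $\sigma n=0.1R(x_n)+6\xi(2n)$. The coefficient of $R(x_n)$ is at most $1.1e^{0.1}<5/4$. Finally, $H\le\xi(2n)$ and
$$nB=O(K^{9/2}\log n)\,\xi(2n),\qquad Q\le P=O\big(K^7\log^2n\,\log^2(Kn)\big).$$
The claim follows because $\log^2(Kn)=O(\sqrt K\log^2n)$. ∎

**Completing the proof.** Let $n_0$ be the first power of two with $n_0\ge t_0$, so that $n_0\le2t_0$. For $t<n_0$, we have $\Gamma t\le2\Gamma t_0^{2/3}t^{1/3}$, and the claim follows from $F\ge0$.

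Otherwise, let $n=2^kn_0\le t<2n$. Iterate Lemma 5, using $R(x_{n_0})\le\Gamma n_0$ and $\xi(2n/2^i)\le2^{-i/2}\xi(2n)$:
$$R(x_t)\le\Big(\frac54\Big)^{k+1}\Gamma n_0+C_1K^{12}\log^5(n)\,\xi(2n)\sum_{i\ge0}\Big(\frac5{4\sqrt2}\Big)^i.$$
The series converges. Since $5/4<2^{1/3}$, the first term is at most $\frac54\Gamma n_0^{2/3}t^{1/3}\le2\Gamma t_0^{2/3}t^{1/3}$. Lastly, $F(T_t)\ge F(x_t)-2KH\ge F(x_t)-\xi(2t)$. ∎

## Appendix B: Proof of Theorem 2

Let $F=\Gamma(\nu,\cdot)$, with Lipschitz constant $H$, and let $\Gamma=\Gamma(\nu)$. Put $t_0=\max\{4,4K^2H^2,N_\xi+1\}$, which has a finite mean. By Theorem 1, for $t\ge t_0$,
$$Z_t\ge\Gamma t-r(t)-2\Gamma t_0^{2/3}t^{1/3},\qquad r(t)\triangleq CK^{12}\log^5(2t)\,\xi(2t)+\xi(t).$$
The function $r$ is nondecreasing and $r(t)=o(t)$. Choose a deterministic $t_1$ such that $r(t)\le\Gamma t/4$ for $t\ge t_1$.

Suppose that $\max\{t_1,23t_0\}\le t<\tau$. Each subtracted term is then at most $\Gamma t/4$, while $Z_t<L$. Hence $t\le\bar t\triangleq2L/\Gamma$. Substituting this bound into the subtracted terms gives, for $\bar t\ge1$,
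$$\tau\le\frac L\Gamma+\frac{r(\bar t)}\Gamma+2t_0^{2/3}\bar t^{1/3}+23t_0+t_1+1. \tag{10}$$
Take expectations and use $\xi(t)\ge\sqrt t$. For a valid statistic, the limit follows from (1). ∎

## Appendix C: Proof of Theorem 3

### C.1 Regular families

**Validity.** Let $(\theta_1,\dots,\theta_K)$ be the true instance. If $a$ is a wrong answer, this instance belongs to $\mathsf{alt}(a)$. Hence
$$e^{Z_t^a}\le\prod_i\int\prod_{k\le T_t(i)}\frac{\pi(X_{i,k}|\lambda)}{\pi(X_{i,k}|\theta_i)}\,\Pi(d\lambda).$$
Under any sampling rule, the right side is a nonnegative martingale with mean one, and it does not depend on $a$. Ville's inequality proves validity.

**Uniform deviations.** Fix an arm $i$, and take $f_\lambda$ and $G$ at $\theta=\theta_i$. Define
$$D_i(n)\triangleq\max_{N\le n}\sup_\lambda\Big|\sum_{k\le N}\big(f_\lambda(X_{i,k})-\mathbb Ef_\lambda\big)\Big|.$$
Apply (R2) with $u=1/n$. Then $D_i(n)$ exceeds by at most $1$ the largest deviation among the $2cn^m$ or fewer functions $\sup_Uf_\lambda$ and $\inf_Uf_\lambda$. Each of these is bounded in absolute value by $G$.

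Multiply these functions by $\mathbf 1\{G\le n^\alpha\}$. With probability at least $1-n\mathbb P(G>n^\alpha)$, this changes none of their first $n$ values. It changes each centering term by at most $n^{1-\alpha}\mathbb E[G^2]=O(n^\alpha)$.

By Bernstein's maximal inequality, the centered partial sums of one truncated function exceed $y=n^\alpha\log^{3/2}n$ in absolute value with probability at most
$$2\exp\Big(-\frac{y^2}{2n\mathbb E[G^2]+\frac43n^\alpha y}\Big)=\exp\big(-\Omega(\log^{3/2}n)\big).$$
A union bound gives $D_i(n)=O(n^\alpha\log^{3/2}n)$ outside an event of probability $p_n\le n\mathbb P(G>n^\alpha)+O(n^{-2})$. Summing over powers of two,
$$\sum_nnp_n\le\tfrac43\mathbb E[G^{2/\alpha}]+O(1)<\infty,$$
because $2/\alpha\le q$. So the last exceptional power of two has a finite mean. Since $D_i$ is nondecreasing, $D_i(t)=O(t^\alpha\log^{3/2}t)$ for all later $t$, with a deterministic constant.

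**Accuracy.** Subtract the true log-likelihood from both parts of (5). The mixture term of arm $i$ is then at most $D_i(t)$, because $\mathbb Ef_\lambda\ge0$. By (R3) with $u=1/t$, it is at least $-D_i(t)-1-\log(ct^m)$.

The remaining part of $Z_t^a$ is within $\sum_iD_i(t)$ of
$$\inf_{\lambda\in\mathsf{alt}(a)}\sum_iT_t(i)\,D_{\sf KL}(\mathbb P_{\theta_i}\|\mathbb P_{\lambda_i}).$$
This infimum equals $\Gamma(\nu,T_t)$ for the correct answer and $0$ for every other answer. Therefore
$$|Z_t-\Gamma(\nu,T_t)|\le2\sum_iD_i(t)+O(\log(et)),$$
which is at most $\xi_\alpha(t)$ after a time with finite mean. All the divergences are bounded by the means of the envelopes, so $\Gamma(\nu,\cdot)$ is Lipschitz.

### C.2 Bounded rewards

**Validity.** We recall the mixture argument used in [6]. For $Y_k\ge0$, the maximum of $\prod_{k\le N}(1-s+sY_k)$ over $s\in[0,1]$ is at most $e(N+1)$ times its integral. Indeed, if $s^\star$ is a maximizer, the product is at least $1/e$ times its maximum on the interval $(Ns^\star+[0,1])/(N+1)$.

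For a wrong answer $a$, take $j=a^\star$ in (6), and let $y$ be the largest mean. The variables $X_{a,k}/y$ and $(1-X_{j,k})/(1-y)$ have means at most $1$. So $Ke^{Z_t^a}$ is bounded by the product of the two integrals, which is a nonnegative supermartingale starting at $1$. Ville's inequality and a union bound over $a$ prove validity.

**Accuracy.** Let $I\subset(0,1)$ be the closed interval between the smallest and largest means. Define
$$d_{\sf U}(\mathbb P,y)\triangleq\sup_{s\in[0,1]}\mathbb E_{\mathbb P}\log(1-s+sX/y),$$
and define $d_{\sf L}$ with $(1-X)/(1-y)$ in place of $X/y$. The dual formula of [18] gives (see also [6])
$$\Gamma(\nu,x)=\min_{j\ne a^\star}\inf_{y\in I}\big\{x(a^\star)d_{\sf U}(\mathbb P_{a^\star},y)+x(j)d_{\sf L}(\mathbb P_j,y)\big\}.$$
Both functions are bounded on $I$, so this cost is Lipschitz. By Jensen's inequality, $d_{\sf U}(\mathbb P,y)=0$ when $y$ is at least the mean of $\mathbb P$, and $d_{\sf L}(\mathbb P,y)=0$ when $y$ is at most the mean. So the same expression vanishes when $a^\star$ is replaced by a wrong answer.

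Let $t\ge2$ and $N\le t$. Replacing $s$ by $(1-1/t)s$ shows that the restriction $s\le1-1/t$ changes each of $U_i$, $V_i$, $Nd_{\sf U}$ and $Nd_{\sf L}$ by at most $2$. For $y\in I$, the restricted summands are bounded by $O(\log t)$ and are $O(t)$-Lipschitz in $(s,y)$.

Apply Hoeffding's inequality on a grid of mesh $t^{-2}$, with a union bound over $N\le t$ and the arms. With probability at least $1-t^{-3}$, all the differences $|U_i-Nd_{\sf U}|$ and $|V_i-Nd_{\sf L}|$ on $I$ are at most some deterministic $\kappa_t=O(\sqrt t\log^{3/2}t)$.

On this event, $0\le U_a\le\kappa_t$ at the right endpoint of $I$. Also $U_a\ge0$ everywhere, and $V_j$ is nondecreasing in $y$. The symmetric facts hold at the left endpoint. So restricting the infimum in (6) to $I$ changes it by at most $\kappa_t$. Hence
$$|Z_t-\Gamma(\nu,T_t)|\le3\kappa_t+O(\log t)=o(\xi_{1/2}(t)).$$
Since $\sum_tt\cdot t^{-3}<\infty$, the statistic is accurate.

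### C.3 Sufficient conditions for regularity

In case (a), $G\le\mathrm{diam}(\Theta)\,G_0$, which gives (R1). Covering $\Theta$ by sets of diameter $O(u)$ gives (R2). The set $\theta+s(\Theta-\theta)$ has prior mass $s^{\dim\Theta}$, and the divergence on it is $O(s)$. This gives (R3).

In case (b), let $\Theta=[\lambda_0,\lambda_1]$, with midpoint $\bar\lambda$. The map $\lambda\mapsto f_\lambda(x)$ is convex, so $G\le|f_{\lambda_0}|+|f_{\lambda_1}|+2|f_{\bar\lambda}|$. This gives (R1).

The total variation of this map is at most $4G(x)$. By dominated convergence, its expected variation on $[\lambda_0,\lambda]$ is continuous in $\lambda$. So $\Theta$ splits into at most $1+4\mathbb E[G]/u$ intervals, each with expected variation at most $u$. This gives (R2).

Finally, $\lambda\mapsto\mathbb E[f_\lambda]$ is convex, vanishes at $\theta$, and is at most $\mathbb E[G]$. It is therefore at most $s\,\mathbb E[G]$ on $\theta+s(\Theta-\theta)$, which has prior mass $s$. This gives (R3). ∎

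## Appendix D: Proof of Theorem 4

**Part 1.** Feed the rule $Z_t=T_t(1)$. Suppose that $T_t(2)\le\xi(t)/2$ for all large $t$. The same run then satisfies (4) for $F'(x)=x(1)+2x(2)$, whose maximum on $\Delta^K$ is $2$. But $F'(T_t)\le t+\xi(t)$, which contradicts the hypothesis. So $t-T_t(1)\ge T_t(2)>\xi(t)/2$ infinitely often.

**Part 2.** We adapt the minimax regret argument of [19].

*The models.* For $g\in[1,2]^K$, consider two unit-variance Gaussian instances with mean vectors
$$\nu=(1,0,\dots,0),\qquad\bar\nu=\big(1-\sqrt{2g_1},\ \sqrt{2g_2},\ -\sqrt{2g_3},\dots,-\sqrt{2g_K}\big).$$
Their best arms are $1$ and $2$. Let $\Lambda_t$ be the log-likelihood ratio of $\nu$ against $\bar\nu$. Set $Z_t=|\Lambda_t|$, and recommend according to the sign of $\Lambda_t$. This statistic is valid by Ville's inequality.

Under $\nu$, a pull of arm $i$ adds an $\mathcal N(g_i,2g_i)$ increment to $\Lambda_t$. We have $\Gamma(\nu,x)=\langle g,x\rangle$, so $H\le2$ and $\Gamma(\nu)\in[1,2]$. The martingale $\Lambda_t-\langle g,T_t\rangle$ exceeds $\xi_{1/2}(t)$ in absolute value with probability at most $2\exp(-\log^4(et)/8)$. Thus $\mathbb E[N_{\xi_{1/2}}]$ is bounded by an absolute constant, and (10) gives (7) uniformly in $g$.

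*A neglected arm.* Let $n=\lfloor L/4\rfloor\ge L/5$ and $\kappa=\frac12\sqrt{K/n}\le1$. Run the rule for $n$ rounds without stopping, with $g=(1,\dots,1)$. Some arm $j$ has $\mathbb E[T_n(j)]\le n/K$. Now change $g_j$ to $1+\kappa$.

The rule sees only a function of the increments of $\Lambda_t$, and
$$D_{\sf KL}\big(\mathcal N(1,2)\,\|\,\mathcal N(1+\kappa,2+2\kappa)\big)\le\kappa^2/2.$$
By the chain rule and Pinsker's inequality, the two laws of the first $n$ actions are within total variation distance $1/4$. In the changed model, therefore, $\mathbb E[n-T_n(j)]\ge n/4$.

Since $\langle g,T_t\rangle\le L/2$ for $t\le n$, Kolmogorov's inequality gives $\mathbb P(\tau\le n)\le4n/(L/2)^2\le4/L$. It follows that
$$\mathbb E[\tau-T_\tau(j)]\ge n/4-1.$$

*The stopping time.* We may assume that $\mathbb E_\nu[\tau]<\infty$. A change of measure gives
$$\mathbb E_\nu\big[|\Lambda_\tau|;\ \Lambda_\tau<0\big]=\mathbb E_{\bar\nu}\big[|\Lambda_\tau|e^{-|\Lambda_\tau|};\ \tau<\infty,\ \Lambda_\tau<0\big]\le1/e,$$
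so $\mathbb E_\nu[\Lambda_\tau]\ge L-1$. By Wald's identity and $\Gamma(\nu)=1+\kappa$,
$$\Gamma(\nu)\,\mathbb E_\nu[\tau]=\mathbb E_\nu[\Lambda_\tau]+\kappa\,\mathbb E_\nu[\tau-T_\tau(j)]\ge L-2+\frac{\sqrt{Kn}}8\ge L-2+\frac{\sqrt{KL}}{18}.\qquad∎$$
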